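# A Sharp Delay Threshold for Accelerating DEGAS with Linear First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Run with gradient descent on $m$ blocks and delays at most $\bar\tau$, the asynchronous coordinate update algorithm DEGAS of Wu et al. (2023) minimizes a smooth strongly convex function of condition number $\kappa$ with complexity $O((m+\bar\tau)\kappa)$. We determine how far this improves when gradient descent is replaced by any time-invariant linear first-order method with finite memory and one gradient per step. Delays are independent of the sampled blocks, and complexity refers to the worst-case asymptotic mean-square rate. For $\bar\tau\ge5m$, the optimal complexity is
$$\bar\tau\,\min\{\kappa,\ \kappa^{2/3}(1-1/m)^{-\bar\tau/6}\}$$
up to a power of $\ln\kappa$. The benefit of momentum therefore decays exponentially in $\bar\tau/m$ and ends at $\bar\tau\approx2m\ln\kappa$. Beyond this threshold, gradient descent is optimal in the class up to an absolute constant. Among methods of the class that converge linearly under all bounded delays, it is optimal in the same sense for every $\bar\tau\ge0$.

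## 1 Introduction

A first-order optimization method with constant parameters is a fixed-point iteration
$$z(k+1)=\mathrm T(z(k)),\tag{1}$$
where the state $z$ holds the decision vector and any momentum variables. On an $L$-smooth and $\mu$-strongly convex function, gradient descent needs on the order of $\kappa=L/\mu$ iterations to halve the error. Momentum lowers this number to $\sqrt\kappa$.

Wu et al. (2023) proposed a simple way to run (1) asynchronously, called DEGAS. The state is divided into $m$ blocks. A worker reads the state, draws a random block and evaluates that block of $\mathrm T$. The master then overwrites the block with the result:
$$z_i(k+1)=\begin{cases}\mathrm T_i(z(k-\tau(k))),&i=i(k),\\ z_i(k),&i\ne i(k).\end{cases}\tag{2}$$
Here $i(k)$ is the sampled block and $\tau(k)\in\{0,\dots,k\}$ is the delay. For the gradient descent operator, their analysis gives complexity $(m+\bar\tau)\kappa$ under delays bounded by $\bar\tau$, with a step-size that does not depend on $\bar\tau$.

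Since (2) accepts any operator, one may hope to reduce the factor $\kappa$ by supplying a faster one. This paper determines when that is possible with linear first-order methods.

### 1.1 Related work

DEGAS is an alternative to ARock (Peng et al., 2016; Feyzmahdavian & Johansson, 2021), which adds delayed increments to the current iterate and uses delay-dependent step-sizes. The guarantees for both concern non-expansive or contractive operators. They do not say which operator is best for a given optimization problem.

Accelerated coordinate descent has complexity $O(m\sqrt\kappa)$ (Nesterov, 2012; Lee & Sidford, 2013). When all block smoothness constants equal $L$, A2BCD (Hannah et al., 2019) retains this complexity for delays of order $\sqrt m\,\kappa^{-1/4}$. Even et al. (2020) accelerate asynchronous gossip in continuous time. In these methods, blocks that were not sampled also evolve, explicitly or through a shared clock, so they are not of the form (2). Loizou & Richtárik (2017) apply momentum to sampled coordinates only. Pond et al. (2024) give a totally asynchronous Nesterov method under diagonal dominance.

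Known lower bounds scale as $m\sqrt\kappa$ for randomized coordinate methods (Hannah et al., 2019) and as $\bar\tau\sqrt\kappa$ for delayed gradients (Arjevani et al., 2020; see also Gürbüzbalaban et al., 2026). Both are compatible with full acceleration at every delay bound. Trade-offs between speed and robustness are known for additive noise (Van Scoy & Lessard, 2021; Mohammadi et al., 2022), and Lessard & Seiler (2019) bound the rates that quadratic constraints can certify. In our lower bound, the objective is a fixed quadratic and all gradients are exact.

### 1.2 Contribution

We study the methods of Definition 1 under the delay assumptions of Wu et al. Let $D=(1-1/m)^{-\bar\tau/2}$, which is about $e^{\bar\tau/(2m)}$ for large $m$.

i) For $\bar\tau\ge5m$, every such method has complexity at least a constant times $\bar\tau\min\{\kappa,\kappa^{2/3}D^{1/3}\}$. The constant does not depend on the memory of the method. The main example has two active variables and periodic delays.

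ii) This bound is attained up to logarithmic factors, for all smooth strongly convex functions and all admissible delays, by a two-state momentum method or by gradient descent.

iii) A method of the class that converges linearly under all bounded delays improves on gradient descent by at most a constant factor, even when no delay occurs. Two blocks and two workers suffice to make any substantially faster method diverge in mean square.

### Notation and Preliminaries

Throughout, $m\ge2$, $\kappa=L/\mu\ge2$, and
$$q=1-\frac1m,\qquad \theta=\frac{\bar\tau}{m},\qquad D=q^{-\bar\tau/2}.$$
Since $1/4\le q^m\le1/e$, we have $e^{\theta/2}\le D\le2^\theta$. Norms are Euclidean. The variance of a random vector is the sum of the variances of its entries, and likewise for covariances. We write $A\lesssim A'$ if $A\le cA'$ for an absolute constant $c$.

## 2 Algorithm and main result

This section defines the class of methods and states the matching bounds.

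### 2.1 Algorithm

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^\star$. Superscripts index coordinates and subscripts index blocks.

**Definition 1** (Linear first-order method). A method $\mathcal M$ consists of $M\in\mathbb R^{n\times n}$, $B,z^\circ\in\mathbb R^n$ and $C\in\mathbb R^{1\times n}$, for some $n\ge1$, such that $Mz^\circ=z^\circ$ and $Cz^\circ=1$. Coordinate $j$ carries a state $z^j\in\mathbb R^n$, and
$$\mathrm T(z)^j=Mz^j-B\,\partial_jf(x),\qquad x=(Cz^1,\dots,Cz^d).$$

The point $z^\star=(x^{\star j}z^\circ)_{j\le d}$ is a fixed point of $\mathrm T$. We partition the coordinates into $m$ nonempty blocks and run (2), with the $i(k)$ independent and uniform. The method, including its memory $n$, may depend on $\mu,L,m$ and $\bar\tau$.

Put $M_\lambda=M-\lambda BC$. The *synchronous rate* $\rho$ of the method is the largest spectral radius of $M_\lambda$ over $\lambda\in[\mu,L]$. It is the worst-case rate of (1) on quadratics.

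Our upper bound uses the state $z=(x,y)$ and the operator
$$\mathrm T(x,y)=\Big(x-\tfrac1{9L}\nabla f(x)+b(x-y),\ \ y+(b+\eta)(x-y)\Big).\tag{3}$$

#### 2.1.1 Connection with existing works

Definition 1 is the state-space model of Lessard et al. (2016), applied coordinate by coordinate. It includes gradient descent, the heavy-ball method and Nesterov's constant-parameter method. With gradient descent, (2) is the delay-agnostic block-coordinate descent (BCD) of Wu et al. for smooth problems. The operator (3) is a reparametrization of quasi-hyperbolic momentum (Ma & Yarats, 2019). We contribute its tuning and analysis under delays.

### 2.2 Convergence analysis

We adopt Assumptions 1 and 2 of Wu et al.

**Assumption 1.** The sequences $\{\tau(k)\}$ and $\{i(k)\}$ are independent.

**Assumption 2.** No delay exceeds the integer $\bar\tau\ge0$.

**Definition 2** (Complexity). $K(\mathcal M)$ is the infimum of all $K>0$ such that
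$$\limsup_{k\to\infty}\big(\mathbb E\|z(k)-z^\star\|^2\big)^{1/k}\le e^{-1/K}$$
for every dimension, partition, objective and initial state, and all delays satisfying Assumptions 1–2. It is infinite if there is no such $K$. We set $K^\star=\inf_{\mathcal M}K(\mathcal M)$.

Theorem 1 of Wu et al. gives
$$\mathbb E\|z(k)-z^\star\|^2\le\Big(1-\frac{1-c^2}{m}\Big)^{k/(1+\bar\tau/m)}\|z(0)-z^\star\|^2$$
whenever $\mathrm T$ is a contraction with modulus $c<1$. Gradient descent with step-size $1/L$ has $c=1-1/\kappa$. Hence
$$K^\star\le K(\text{gradient descent})\le(m+\bar\tau)\kappa.\tag{4}$$

We now define
$$\bar\kappa=\min\{\kappa,\ \kappa^{2/3}D^{1/3}\}.$$

**Theorem 1** (Lower bound). *There is an absolute constant $c_1>0$ with the following property. If $\bar\tau\ge5m$ and $K(\mathcal M)<\infty$, then $\rho<1$ and*
$$\frac1{1-\rho}\ge c_1\bar\kappa,\qquad K(\mathcal M)\ge c_1\bar\tau\bar\kappa.$$
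*This remains true if Definition 2 is restricted to quadratic objectives and deterministic delays.*

*Proof.* See Appendix A. ∎

**Theorem 2** (Upper bound). *There are absolute constants $c_2,c_3\ge1$ with the following property. Let $\bar\tau\ge5m$ and $\Gamma=\theta^{c_2}D$. If $\Gamma\le\kappa$, let $\mathcal M$ be the method (3) with*
$$b=(9\kappa\Gamma^2)^{-1/3},\qquad \eta=\Gamma b^2.$$
*Otherwise let $\mathcal M$ be gradient descent with step-size $1/L$. Then*
$$K(\mathcal M)\le\theta^{c_3}\,\bar\tau\,\kappa^{2/3}D^{1/3}.$$

*Proof.* See Appendix B. ∎

The two terms in $\bar\kappa$ are equal when $\bar\tau$ equals
$$\tau^\star=\frac{2\ln\kappa}{\ln(1/q)}\in\big[\,2(m-1)\ln\kappa,\ 2m\ln\kappa\,\big].$$

**Corollary 1** (Threshold). *Let $\bar\tau\ge5m$. If $\bar\tau\ge\tau^\star$, then*
$$c_1\bar\tau\kappa\le K^\star\le(m+\bar\tau)\kappa.$$
*If $\bar\tau=\beta\tau^\star$ with $\beta<1$, then*
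$$c_1\bar\tau\kappa^{(2+\beta)/3}\le K^\star\le(2\ln\kappa)^{c_3}\,\bar\tau\kappa^{(2+\beta)/3}.$$

*Proof.* We have $D=\kappa^{\bar\tau/\tau^\star}$, and $\theta\le2\ln\kappa$ when $\bar\tau\le\tau^\star$. Apply (4) and Theorems 1–2. ∎

**Remark 1** (Why the threshold is logarithmic). Delays can make the master alternate between two versions of the iterate, each loaded by about $\bar\tau/2$ updates. A block escapes a loading phase with probability about $1/D$. The versions can therefore advance at different speeds for about $D$ rounds before they mix. Gradient descent tolerates this because squared distance to $x^\star$ is a sum over blocks. Momentum turns the mismatch into velocity. Lemma 4 below shows that no admissible delay sequence mixes much more slowly.

**Remark 2** (Scope). The delays in Theorem 1 let many updates read the same iterate. Assumption 2 permits this, and it occurs when the master sends one iterate to several idle workers. If each iterate goes to exactly one worker, the threshold may be larger, and we do not determine it. Theorem 3 gives an obstruction for that protocol. The lower bounds do not cover nonlinear or time-varying methods, or proximal methods such as ADMM.

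## 3 Applications

The parameters in Theorem 2 depend on the delay bound. We next show that acceleration within our class requires such dependence.

### 3.1 Optimality of delay-agnostic asynchronous BCD

Fix $m,\mu$ and $L$. Call a method *delay-agnostic* if its complexity is finite for every delay bound, with the same parameters.

**Corollary 2.** *Every delay-agnostic linear first-order method satisfies $K(\mathcal M)\gtrsim(m+\bar\tau)\kappa$ for every $\bar\tau\ge0$.*

*Proof.* Theorem 1 with a sufficiently large delay bound gives $1/(1-\rho)\ge c_1\kappa$. Apply Lemma 2 in Appendix A at the given $\bar\tau$. ∎

By (4), the BCD of Wu et al. is thus optimal among these methods up to an absolute constant.

### 3.2 Divergence with two workers

Suppose that the master replies only to the worker that has just reported, as in Algorithm 1 of Wu et al.

**Theorem 3.** *Let $m=2$, and let a linear first-order method have $\rho<1-80/\kappa$. There are a quadratic objective on $\mathbb R^2$, an initial state and a random two-worker schedule, with bounded delays independent of the blocks, such that*
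$$\limsup_{k\to\infty}\big(\mathbb E\|z(k)-z^\star\|^2\big)^{1/k}>1.$$

*Proof.* See Appendix C. ∎

Gradient descent with step-size $2/(L+\mu)$ is delay-agnostic and has $\rho=1-2/(\kappa+1)$. The order $1/\kappa$ in Theorem 3 is therefore exact.

## 4 Conclusion

For $\bar\tau\ge5m$, we have determined the best asymptotic mean-square complexity of DEGAS over linear first-order methods, up to logarithmic factors. A polynomial improvement in $\kappa$ is possible when $\bar\tau$ is a fixed fraction, below one, of $\tau^\star\approx2m\ln\kappa$. Above $\tau^\star$, or for delay-agnostic methods, only the constant can be improved. We have not optimized the logarithmic factors, and the results concern worst-case rates rather than practical tuning.

## A Proof of Theorem 1

Write $r=1-\rho$.

### A.1 Two lemmas

The first lemma adapts the gain-margin argument of Khargonekar & Tannenbaum (1985) and Ugrinovskii et al. (2023). Its bound on $\rho$ is known.

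**Lemma 1.** *Suppose that $\rho<1$. For $|\zeta|>\rho$, let*
$$F(\zeta)=1+(L-\mu)\,C(\zeta I-M_\mu)^{-1}B.$$
*Then $F(\zeta)>0$ for real $\zeta$, and $F(1+s)\ge\kappa/4$ for $0\le s\le r$. Moreover, $\sqrt\kappa\le(1+\rho)/(1-\rho)$, so $\rho\ge1/6$.*

*Proof.* The function $p_\lambda(\zeta)=\det(\zeta I-M_\lambda)$ is affine in $\lambda$, and $F=p_L/p_\mu$. Since $p_0(1)=0$, we have $F(1)=\kappa$. Also $F(\infty)=1$.

If $F(\zeta)=-a\le0$, then $p_\lambda(\zeta)=0$ at $\lambda=(L+a\mu)/(1+a)\in[\mu,L]$. This contradicts $|\zeta|>\rho$. Hence $F$ omits $(-\infty,0]$, and $h=\operatorname{Re}\sqrt F$ is positive and harmonic on $\{|\zeta|>\rho\}\cup\{\infty\}$.

Harnack's inequality gives $h(1)\le\frac{1+\rho}{1-\rho}h(\infty)$, which is the last claim. The Poisson representation on the half-plane $\operatorname{Re}\zeta>\rho$ shows that $(x-\rho)h(x)$ is nondecreasing for real $x>\rho$. Thus $h(1+s)\ge\frac r{r+s}\sqrt\kappa\ge\sqrt\kappa/2$. ∎

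**Lemma 2.** *For any $\bar\tau\ge0$, if $K(\mathcal M)<\infty$, then $\rho<1$ and $K(\mathcal M)\ge(m+\bar\tau)/(12r)$.*

*Proof.* Lemma 1 excludes $\rho=0$. Choose $\lambda$ such that $M_\lambda$ has an eigenvalue of modulus $\rho$. Take $f=\frac\lambda2\|x\|^2$ and $\tau(k)=\min\{k,\bar\tau\}$. Start one coordinate at a corresponding eigenvector and the others at zero. If the eigenvector is complex, its real and imaginary parts give two real runs whose squared errors add.

The sequence $V(k)=\mathbb E\|z(k)\|^2$ is positive and satisfies
$$V(k+1)=qV(k)+\frac{\rho^2}mV(k-\bar\tau),\qquad k\ge\bar\tau.$$
For $\vartheta=\rho^{2/(m+\bar\tau)}$, the AM–GM inequality gives $q+\rho^2\vartheta^{-\bar\tau}/m=q+\vartheta^m/m\ge\vartheta$. By induction, $V(k)\ge\vartheta^k\min_{l\le\bar\tau}\vartheta^{-l}V(l)$. Therefore $\rho<1$ and $K(\mathcal M)\ge(m+\bar\tau)/(2\ln(1/\rho))$. Finally, $\ln(1/\rho)\le r/\rho\le6r$. ∎

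### A.2 The objective and the delays

Take $m$ blocks of one coordinate each, and
$$f(x)=\frac\mu4(x^1+x^2)^2+\frac L4(x^1-x^2)^2+\frac L2\sum_{j>2}(x^j)^2.\tag{5}$$
The coordinates $j>2$ start at zero and stay there. We describe the other two by the modes
$$z_\mu=(z^1+z^2)/\sqrt2,\qquad z_L=(z^1-z^2)/\sqrt2.$$
The operator $\mathrm T$ acts on them by $M_\mu$ and $M_L$. Let $\mathsf S$ exchange the two modes.

A *phase* is a run of consecutive updates that all read the same iterate $\hat z$. Let $\chi_1,\chi_2$ indicate whether blocks 1 and 2 are sampled during the phase, and put $\sigma=(\chi_1-\chi_2)/2$. A phase that starts at $z$ ends at
$$z+\Big(\frac{\chi_1+\chi_2}2\,I+\sigma\mathsf S\Big)(\mathrm T\hat z-z).\tag{6}$$
For a phase of length $l$, we have $\mathbb E\chi_i=1-q^l$ and $\mathbb E\sigma=\mathbb E[\sigma(\chi_1+\chi_2)]=0$. Moreover,
$$\varsigma_l^2:=\mathbb E\sigma^2=\tfrac12\big(q^l-(1-2/m)^l\big)\ge\tfrac12q^l(1-q^l).$$

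Fix an integer $\ell\ge m$. The schedule keeps two iterates $X$ and $Y$, both initially $z(0)$. It repeats the following period, which starts at $Y$.

| Phase | Length | Iterate read | Output |
|---|---|---|---|
| 1 | $\ell$ | $X$ | |
| 2 | $m$ | $X$ | |
| 3 | $m$ | output of phase 2 | |
| 4 | $m$ | $X$ | new $X$ |
| 5 | $\ell$ | $Y$ | new $Y$ |

All delays are at most $2\ell+3m-1$. Put
$$\delta=q^\ell,\qquad \alpha=q^m,\qquad c_0=\alpha(1-\alpha)\in[3/16,1/4].$$

### A.3 Proof of the bound

Assume that $K(\mathcal M)<\infty$, so that $\rho<1$. Suppose first that $2\ell+3m-1\le\bar\tau$ and $r\le\delta$. We will show that
$$\kappa^2r^3\lesssim\delta.\tag{7}$$
Step 1 computes the effect of one period. Step 2 derives a necessary condition for convergence, and Step 3 deduces (7). Step 4 chooses $\ell$.

**Step 1.** Suppose that $X$ and $Y$ are deterministic and lie in mode $\mu$. Write $\zeta$ for multiplication by $M_\mu$, and set
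$$J=\zeta X-Y,\qquad N(\zeta)=\alpha+(1-\alpha)\zeta,\qquad P(\zeta)=1+c_0(\zeta-1).$$
By (6), the mean outputs of phases 1–3 are $\zeta X-\delta J$, $\ \zeta X-\alpha\delta J$ and $N(\zeta)(\zeta X-\alpha\delta J)$. The new pair $(X',Y')$ therefore has mean
$$\mathbb EX'=\zeta PX-\alpha^2\delta NJ,\qquad \mathbb EY'=(1-\delta)\zeta Y+\delta\,\mathbb EX'.\tag{8}$$

Let $\tilde\sigma_a$ be the variable $\sigma$ of phase $a$, scaled to have variance one. Define
$$\xi=\tilde\sigma_1(\tilde\sigma_4-\tilde\sigma_2)/\sqrt2,$$
which has mean zero and variance one. The expectation of $\tilde\sigma_1$ times the output of phase 1 is $\varsigma_\ell\mathsf SJ$, which lies in mode $L$. Phases 2 and 4 read $X$, which does not depend on $\tilde\sigma_1$. Following (6) through phases 2–4 gives, in mode $\mu$,
$$\mathbb E[\tilde\sigma_1\tilde\sigma_2X']=-\alpha\varsigma_\ell\varsigma_mN(M_\mu)J,\qquad \mathbb E[\tilde\sigma_1\tilde\sigma_4X']=-\alpha\varsigma_\ell\varsigma_mN(M_L)J.$$
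Since $N(M_\mu)-N(M_L)=(1-\alpha)(L-\mu)BC$, we obtain
$$\mathbb E[\xi\,(X',Y')]=\gamma(L-\mu)\,(CJ)\,(B,\delta B),\qquad \gamma=\frac{c_0\varsigma_\ell\varsigma_m}{\sqrt2}\gtrsim\sqrt\delta.\tag{9}$$

**Step 2.** Define polynomials $X_t(\zeta),Y_t(\zeta)$ by iterating (8) from $(X_0,Y_0)=(1,\delta)$. Set $J_t=\zeta X_t-Y_t$ and
$$g_t=\gamma(L-\mu)\,CJ_{t-1}(M_\mu)B,\qquad t\ge1.$$
We claim that
$$\sum_{t\ge1}g_t^2<1.\tag{10}$$

The matrix $M_\mu-I$ is invertible and $M-I$ is not, so $B\ne0$ and $C\ne0$. Choose $z(0)$ in mode $\mu$ such that $g_0:=\gamma(L-\mu)C(M_\mu-I)z_\mu(0)\ne0$.

Let $\xi_j$ be the variable $\xi$ of period $j\ge0$, and let $X^{(j)}$ be the new $X$ of that period. The periods act by independent random linear maps. For $0=j_0<\dots<j_a=j$, equations (8)–(9) therefore give
$$\mathbb E[\xi_{j_0}\cdots\xi_{j_a}X^{(j)}]=g_0\,g_{j_1-j_0}\cdots g_{j_a-j_{a-1}}\,B.$$
Distinct products of the $\xi_j$ are orthonormal. Bessel's inequality, summed over $j$, yields
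$$\sum_{j\ge0}\mathbb E\|X^{(j)}\|^2\ge g_0^2\|B\|^2\sum_{a\ge0}\Big(\sum_{t\ge1}g_t^2\Big)^a.$$
The left side is finite, which proves (10).

**Step 3.** Put $w=1+r$ and $\hat J(\zeta)=\sum_{t\ge0}w^{-t}J_t(\zeta)$, and define $\hat X,\hat Y$ likewise. In the mean, each phase forms a convex combination. Hence $X_t$ and $Y_t$ have nonnegative coefficients with sum at most one, and the series converge uniformly on $|\zeta|\le1$. By (10) and Cauchy–Schwarz,
$$(L-\mu)\,|C\hat J(M_\mu)B|\lesssim(r\delta)^{-1/2}.\tag{11}$$

We now bound the left side from below. Define
$$E_1=w-\zeta P,\qquad E_2=w-(1-\delta)\zeta,$$
$$U=\zeta E_2-\delta w,\qquad W=E_1E_2+\alpha^2\delta NU.$$
The recursion (8) gives $E_1\hat X+\alpha^2\delta N\hat J=w$ and $E_2\hat Y=\delta w\hat X$. Hence $W\hat J=wU$.

The quadratic $U$ is concave, and
$$U(0)<0,\qquad U(1)=(1-\delta)r>0,\qquad U(w)=\delta wr>0.$$
Its roots thus satisfy $0<\nu_0<1$ and $\nu_1>w$. At either root, $E_2=\delta w/\zeta>0$, so $W$ has the sign of $E_1$. This gives $W(\nu_0)>0>W(\nu_1)$.

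The cubic $W$ has leading coefficient $c_0(1-\delta)(1-\alpha\delta)>0$. Its roots therefore interlace those of $U$:
$$\zeta_0<\nu_0<\zeta_1<\nu_1<\zeta_2.$$
It follows that
$$\hat J(\zeta)=\sum_{a=0}^2\frac{R_a}{\zeta_a-\zeta},\qquad R_a=-\frac{wU(\zeta_a)}{W'(\zeta_a)}>0,\qquad \sum_aR_a=\frac w{c_0(1-\alpha\delta)}\le15.$$
All three poles have modulus greater than one, because $\hat J$ is bounded on the closed unit disc.

Next we estimate $R_1$. We have $W(1)>0$ and
$$W(w)=\delta wr\big(\alpha^2\delta N(w)-c_0w\big)<0,$$
since $N(w)\le w$ and $\alpha<1/2$. Thus $\zeta_1=1+s$ for some $s\in(0,r)$.

Concavity of $U$ gives $r-s\le2U(\zeta_1)$. From $W(\zeta_1)=0$ and $E_2(\zeta_1)\ge\delta$, we also get
$$(1+c_0)s-r\le-E_1(\zeta_1)\le\alpha^2N(\zeta_1)U(\zeta_1)\le U(\zeta_1).$$
Adding $1+c_0$ times the first inequality to the second gives $c_0r\le4U(\zeta_1)$. On $[1,w]$ we have $|E_1|,|E_2|\lesssim\delta$, because $r\le\delta$. Hence $|W'(\zeta_1)|\lesssim\delta$, and $R_1\gtrsim r/\delta$.

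By Lemma 1,
$$(L-\mu)\,C\hat J(M_\mu)B=\sum_aR_a\big(F(\zeta_a)-1\big)\ge\frac{R_1\kappa}4-15.$$
Together with (11), this gives $\kappa r/\delta\lesssim(r\delta)^{-1/2}$, which is (7).

**Step 4.** If $r>q^m$, then $r>1/4$ and Lemma 1 gives $\kappa\le64$. In this case $1/r\ge1\gtrsim\bar\kappa$.

Otherwise, let $\ell_{\max}=\lfloor(\bar\tau-3m+1)/2\rfloor$. Then $\ell_{\max}\ge(\bar\tau-3m)/2\ge m$, so $q^{\ell_{\max}}\le8/D$. Choose the largest $\ell\in[m,\ell_{\max}]$ with $q^\ell\ge r$. Then $r\le\delta\le\max\{2r,8/D\}$, and (7) gives $1/r\gtrsim\bar\kappa$.

Lemma 2 now gives $K(\mathcal M)\gtrsim\bar\tau\bar\kappa$. ∎

## B Proof of Theorem 2

If $\Gamma>\kappa$, then (4) gives $K(\mathcal M)\le2\bar\tau\kappa^{2/3}\Gamma^{1/3}$, which suffices. We therefore assume $\Gamma\le\kappa$. Then
$$\eta\le b\le1/\Gamma,\qquad \eta^2/b=1/(9\kappa).$$
In this appendix, $A\preceq A'$ means $A\le\theta^cA'$ for an absolute constant $c$ that does not depend on $c_2$. Since $\theta\ge5$, this notation absorbs absolute factors.

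By Assumption 1, we may condition on the delays. Let $\mathcal F_k=\sigma(i(0),\dots,i(k-1))$, and write
$$\hat z_k=z(k-\tau(k)),\qquad \Delta_k=\mathrm T(\hat z_k)-\hat z_k.$$
Both are $\mathcal F_k$-measurable.

The proof traces each block backward through its updates. This resembles the duality of the voter model (Holley & Liggett, 1975), and the resulting weighted variance resembles the comparison functions of Touri & Nedić (2014).

### B.1 Surviving updates

Fix a horizon $H$. The *line* of block $i$ is a decreasing path from $H$ to $0$. From $k+1$, it moves to $k-\tau(k)$ if $i(k)=i$, and to $k$ otherwise. It is a Markov chain whose law is the same for every block.

The line meets every interval of $\bar\tau+1$ consecutive integers in $[0,H]$. From any point it takes a unit step with probability at least $q$. Its probability $\pi_k$ of visiting $k$ therefore satisfies
$$\pi_k\ge q^{\bar\tau}=D^{-2}.\tag{12}$$

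Let $l_i(k)$ be the first point of the line that is at most $k$. Let $\chi_{i,k}$ indicate that the line visits $k+1$ and $i(k)=i$, in which case we say that update $k$ *survives*. Both variables are independent of $\mathcal F_k$. Put $w_k=\mathbb E\chi_{i,k}=\pi_{k+1}/m$.

Define $Z_i(k)=z_i(l_i(k))$. Then $Z(H)=z(H)$, and
$$Z_i(k+1)=Z_i(k)+\chi_{i,k}\Delta_{k,i},\qquad Z_i(k)=\hat z_{k,i}\ \text{ if }\chi_{i,k}=1.\tag{13}$$

Fix a window $[t,t^+)$ with $t^+=t+10\bar\tau\le H$, and define
$$\bar z=\mathbb E[Z(t)\mid\mathcal F_t],\qquad Q=\mathbb E\|Z(t)-\bar z\|^2,\qquad [A]=\sum_{k=t}^{t^+-1}w_k\,\mathbb EA_k.$$
A superscript $+$ denotes the corresponding quantity at time $t^+$. The weights in the window sum to at most $10\theta$. Call a function *separable* if it has the form $\phi(z)=\sum_i\phi_i(z_i)$ with $\mathcal F_t$-measurable $\phi_i$.

**Lemma 3.**

(a) *For separable $\phi$,* $\ \mathbb E\phi(Z(t^+))-\mathbb E\phi(Z(t))=[\phi(\hat z+\Delta)-\phi(\hat z)]$.

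(b) *If also all $\phi_i\ge0$, then* $\mathbb E\phi(Z(t))\le2[\phi(\hat z)]$.

(c) $\mathbb E\|Z(t^+)-Z(t)\|^2\preceq[\|\Delta\|^2]$ *and* $[\|\hat z-\bar z\|^2]\preceq Q+[\|\Delta\|^2]$.

(d) *There is a convex combination $z'=\sum_{k=t}^{t^+-1}\omega_k\mathbb E[\hat z_k\mid\mathcal F_t]$, with deterministic weights $\omega_k\le2w_k$, such that* $\mathbb E\|z'-\bar z\|^2\preceq Q/D+[\|\Delta\|^2]$.

*Proof.* (a) Telescope using (13) and the independence of $\chi_{i,k}$ from $\mathcal F_k$.

(b) Let $\epsilon$ be the probability that block $i$ has no surviving update in the window. This event requires at least $9\bar\tau$ consecutive steps of the line with $i(k)\neq i$, so $\epsilon\le D^{-18}$. It also forces $l_i(t)=t$. By (12), its conditional probability given $l_i(t)$ and $\mathcal F_t$ is at most $1/2$. On the complementary event, the first surviving update reads the value $Z_i(t)$ in block $i$. This proves (b).

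(c) Let $n_{i,k}$ count the indices $s\in[k,t^+)$ with $i(s)=i$. Consider an event which specifies that the line visits $k+1$ and whether $i(k)=i$. By (12) and the binomial moment generating function, the conditional expectation of $e^{n_{i,t}}$ given this event is at most $e^{1+20\theta}D^2\le e^{22\theta}$. Each event $\{l_i(t)=l\}$ is a disjoint union of such events. Hence
$$\mathbb E[\chi_{i,k}n_{i,k}^3]\preceq w_k,\qquad \mathbb E[n_{i,t}\mid l_i(t)]\preceq1.\tag{14}$$

The numbers $n_{i,s}$ at surviving updates are distinct positive integers. Cauchy–Schwarz and $\sum_{j\ge1}j^{-2}\le2$ give, for $t\le k\le t^+$,
$$\|Z_i(k)-Z_i(t)\|^2\le2\sum_{t\le s<k}\chi_{i,s}n_{i,s}^2\|\Delta_{s,i}\|^2.$$
Consequently,
$$\sum_k\chi_{i,k}\|Z_i(k)-\bar z_i\|^2\le2n_{i,t}\|Z_i(t)-\bar z_i\|^2+4\sum_s\chi_{i,s}n_{i,s}^3\|\Delta_{s,i}\|^2,$$
where both sums run over the window. The pair $(\chi_{i,s},n_{i,s})$ is independent of $\mathcal F_s$, and $(l_i(t),n_{i,t})$ is independent of $\mathcal F_t$. Taking expectations in the two displays, using (14) and summing over $i$ proves (c).

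(d) Let $w_k'\le w_k$ be the probability that $k$ is the last surviving update of block $i$ in the window. This event is independent of $\mathcal F_k$, and $\sum_kw_k'=1-\epsilon$. Computing $\mathbb E[Z(t^+)\mid\mathcal F_t]$ in two ways gives
$$\bar z+\sum_kw_k\mathbb E[\Delta_k\mid\mathcal F_t]=\epsilon z(t)+\sum_kw_k'\mathbb E[\hat z_k+\Delta_k\mid\mathcal F_t].$$
With $\omega_k=w_k'/(1-\epsilon)$, this becomes
$$(1-\epsilon)(z'-\bar z)=\sum_k(w_k-w_k')\mathbb E[\Delta_k\mid\mathcal F_t]-\epsilon(z(t)-\bar z).$$
The sum has second moment at most $10\theta[\|\Delta\|^2]$. Also $\mathbb E\|z(t)-\bar z\|^2\le Q/\pi_t\le D^2Q$. Since $\epsilon\le D^{-18}$, (d) follows. ∎

### B.2 A mixing inequality

The next lemma determines the exponent in Theorem 2. Although (12) involves $D^2$, only one factor of $D$ is lost.

**Lemma 4.** $\ Q\preceq D\big(\mathbb E\|\bar z^+-\bar z\|^2+[\|\Delta\|^2]\big)$.

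*Proof.* Let $\tilde z=\mathbb E[Z(t)\mid\mathcal F_{t^+}]$. Jensen's inequality and Lemma 3(c) give $\mathbb E\|\bar z^+-\tilde z\|^2\preceq[\|\Delta\|^2]$. It thus suffices to fix a block $i$, condition on $\mathcal F_t$, and prove
$$\operatorname{Var}Z_i(t)\preceq D\Lambda^2,\qquad\text{where }\Lambda^2=\operatorname{Var}\tilde z_i.\tag{15}$$
Step 1 introduces a process that only copies values. Steps 2 and 3 control its fluctuations along one line, and Step 4 compares two lines.

**Step 1.** Set $\varphi_s=z_i(s)$ for $s\le t$. For $k\ge t$, set $\varphi_{k+1}=\varphi_{k-\tau(k)}$ if $i(k)=i$, and $\varphi_{k+1}=\varphi_k$ otherwise. Write $\bar\varphi_s=\mathbb E\varphi_s$ and $\sigma_s^2=\operatorname{Var}\varphi_s$.

For $k\ge t$ and $l\le k$,
$$\operatorname{Cov}(\varphi_{k+1},\varphi_l)=q\operatorname{Cov}(\varphi_k,\varphi_l)+\tfrac1m\operatorname{Cov}(\varphi_{k-\tau(k)},\varphi_l).$$
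By induction, all these covariances are nonnegative. For $t<s\le t^+$, we have $Z_i(t)=\varphi_{l_i(s)}$, and so
$$\mathbb E[\tilde z_i\mid\mathcal F_s]=\sum_l\Pr(l_i(s)=l)\,\varphi_l.$$
The coefficient of $\varphi_s$ is $\pi_s$. Taking variances gives
$$\pi_s\sigma_s\le\Lambda.\tag{16}$$
For $t\le s'\le s$, restricting to the event that block $i$ is not sampled in $[s',s)$ gives
$$\sigma_s^2\ge q^{s-s'}\big(\sigma_{s'}^2+\|\bar\varphi_s-\bar\varphi_{s'}\|^2\big).\tag{17}$$

**Step 2.** For a line $\mathcal L$, let $\sigma(\mathcal L)$ be the largest $\sigma_s$ over its points $s\in(t,t^+]$. We claim that
$$\mathbb E\sigma(\mathcal L)\preceq\Lambda.\tag{18}$$
Divide $(t,t^+]$ into $\lceil10\theta\rceil$ intervals of at most $m$ integers. Fix $a\ge1$, and consider the points $s$ of one interval with $\pi_s\le1/a$. Once the line visits one of them, it visits the smallest with probability at least $q^m\ge1/4$. It therefore visits this set with probability at most $4/a$.

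A union bound and integration over $1\le a\le D^2$ show that the largest value of $1/\pi_s$ along $\mathcal L\cap(t,t^+]$ has expectation at most $1+4\lceil10\theta\rceil\ln D^2\preceq1$. Now (16) gives (18).

**Step 3.** Let $\mathcal L$ and $\mathcal L'$ be independent copies of the line. Let $s'$ be the first point of $\mathcal L'$ that is at most $t+8\bar\tau$. The line $\mathcal L$ has a point $s\in[s',s'+\bar\tau]$, and (17) gives $\sigma_{s'}\le D\sigma_s$. By independence and (18),
$$\mathbb E\sigma_{s'}^2\le D\,\mathbb E[\sigma(\mathcal L)\sigma(\mathcal L')]\preceq D\Lambda^2.$$

Let $\varphi(\mathcal L')$ be the value of $z_i$ at the first point of $\mathcal L'$ that is at most $t$. For $k\ge t$, we have $\bar\varphi_{k+1}=q\bar\varphi_k+\bar\varphi_{k-\tau(k)}/m$. Hence the values $\bar\varphi_s$ along $\mathcal L'$, starting from $s'$, form a martingale that ends at $\varphi(\mathcal L')$. Given $s'$, its terminal variance is $\sigma_{s'}^2$. Doob's inequality yields
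$$\mathbb E\max_{s\in\mathcal L'\cap(t,\,t+8\bar\tau]}\|\bar\varphi_s-\varphi(\mathcal L')\|^2\preceq D\Lambda^2.\tag{19}$$
The same bound holds for $\mathcal L$.

**Step 4.** Let $s$ be the first point of $\mathcal L'$ that is at most $t+4\bar\tau$. Choose consecutive points $s_1>s\ge s_2$ of $\mathcal L$. All three points lie in $(t,t+8\bar\tau]$, and $s_1-s_2\le\bar\tau+1$. Applying (17) twice gives
$$\|\bar\varphi_{s_1}-\bar\varphi_s\|\,\|\bar\varphi_s-\bar\varphi_{s_2}\|\le q^{-(s_1-s_2)/2}\sigma_{s_1}\sigma_s\le\sqrt2\,D\,\sigma(\mathcal L)\sigma(\mathcal L').$$
By (18), the smaller factor on the left has second moment $\preceq D\Lambda^2$. The triangle inequality and (19), applied to both lines, give
$$\mathbb E\|\varphi(\mathcal L)-\varphi(\mathcal L')\|^2\preceq D\Lambda^2.$$
The left side equals $2\operatorname{Var}Z_i(t)$, which proves (15). ∎

### B.3 Proof of the rate

Assume without loss of generality that $x^\star=0$, and put $g=(f-f(0))/(9L)$. This function is $1/9$-smooth and $\eta^2/b$-strongly convex. For $z=(x,y)$, write $v=x-y$ and $h=\nabla g(x)$. Then
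$$\Delta=\mathrm T(z)-z=(bv-h,\ (b+\eta)v).$$
Define the separable quadratics
$$\psi(z)=\frac{\|\eta x+bv\|^2}{4(b+\eta)}+\frac b4\|v\|^2,\qquad \phi_u(z)=2b\Big\|\frac{x+y}2-u\Big\|^2+\psi(z).$$
Note that $\psi(z)\le\frac{\eta^2}{2b}\|x\|^2+\frac{3b}4\|v\|^2$.

Let $u$ minimize $g(u)+\mathbb E[\phi_u(Z(t))\mid\mathcal F_t]$, and put
$$\Psi=\mathbb E\big[g(u)+\phi_u(Z(t))\big],\qquad p=\nabla g(u)=4b\Big(\frac{\bar x+\bar y}2-u\Big).$$
The last equality is the optimality condition for $u$. Inside the window sum $[\,\cdot\,]$, the quantities $x,v,h$ are evaluated at $\hat z_k$. Set
$$\mathcal G=[\langle x-u,h-p\rangle],\qquad \mathcal R=[b^2\|v\|^2+\|p\|^2],\qquad \mathcal N=[\langle x,h\rangle+b\|v\|^2].$$
All three are nonnegative. Cocoercivity of $\nabla g$ gives
$$[\|h-p\|^2]\le\mathcal G/9,\qquad [\|\Delta\|^2]\le\mathcal G/3+7\mathcal R.\tag{20}$$

Steps 1–3 prove the following inequalities, for some $S=\theta^c\ge1$ with $c$ absolute and independent of $c_2$:
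$$Q^+\le\Big(1-\frac1{SD}\Big)Q+S(\mathcal G+D\mathcal R),\tag{21}$$
$$\Psi^+\le\Psi-b\mathcal G-\tfrac14\big([\|p\|^2]+\eta\mathcal N\big)+Sb\sqrt{(Q+\mathcal G+\mathcal R)\mathcal R},\tag{22}$$
$$\Psi\le S\big(\mathcal N+b(Q+\mathcal G+\mathcal R)\big).\tag{23}$$
Step 4 combines them.

**Step 1.** Orthogonality of conditional expectation and Lemma 3(a), with $\phi=\|\cdot-\bar z\|^2$, give
$$Q^+=Q-\mathbb E\|\bar z^+-\bar z\|^2+[2\langle\hat z-\bar z,\Delta\rangle+\|\Delta\|^2].\tag{24}$$
Split $\Delta=(p-h,\,0)+(bv-p,\,(b+\eta)v)$. By Lemma 3(c) and (20), the second part contributes $\preceq\sqrt{(Q+\mathcal G+\mathcal R)\mathcal R}$ to the inner product.

For the first part, let $G(x)=g(x)-g(u)-\langle p,x-u\rangle$. This function is convex, has gradient $h-p$, and satisfies $0\le G(x)\le\langle x-u,h-p\rangle$. With $z'=(x',y')$ from Lemma 3(d), convexity gives
$$\langle x-\bar x,\,p-h\rangle\le G(x')+\|x'-\bar x\|\,\|h-p\|.$$
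Jensen's inequality gives $\mathbb EG(x')\le2\mathcal G$. Put $\mathcal E=\mathcal G+D\mathcal R$. Lemma 3(d), (20) and Cauchy–Schwarz now yield
$$[2\langle\hat z-\bar z,\Delta\rangle+\|\Delta\|^2]\preceq\mathcal E+\sqrt{\mathcal EQ/D}.$$
By Lemma 4, $\mathbb E\|\bar z^+-\bar z\|^2\ge Q/(\theta^{c'}D)-[\|\Delta\|^2]$ for an absolute $c'$. Substituting both bounds in (24) and applying Young's inequality proves (21).

**Step 2.** Let $e=(x+y-\bar x-\bar y)/2$. Differentiation gives
$$\langle\nabla\phi_u(z),\Delta\rangle=\Big\langle p+4be,\ \big(b+\tfrac\eta2\big)v-\tfrac h2\Big\rangle-b\langle v,h\rangle-\tfrac\eta2\langle x,h\rangle-\tfrac{b\eta}2\|v\|^2.$$
Since $2b(x-u)=\frac12(p+4be)+bv$, the right side equals
$$-2b\langle x-u,h-p\rangle-\tfrac12\|p\|^2+\tfrac\eta2\langle p,v\rangle-\tfrac\eta2\langle x,h\rangle-\tfrac{b\eta}2\|v\|^2+2b\langle e,(2b+\eta)v-p\rangle.$$
We have $\frac\eta2\langle p,v\rangle\le\frac14\|p\|^2+\frac{b\eta}4\|v\|^2$. By Lemma 3(c) and (20), the window sum of the last term is $\preceq b\sqrt{(Q+\mathcal G+\mathcal R)\mathcal R}$.

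The second-order term in $\phi_u(z+\Delta)-\phi_u(z)$ is at most $3b\|\Delta\|^2$. By (20), its window sum is at most $b\mathcal G+21b\mathcal R$.

Finally, $u$ is a candidate in the minimization at time $t^+$, so $\Psi^+\le\mathbb E[g(u)+\phi_u(Z(t^+))]$. Lemma 3(a) now gives (22).

**Step 3.** The point $x'$ is a candidate in the minimization at time $t$. We have $\mathbb Eg(x')\le2[g(x)]$ and
$$\phi_{x'}(z)\le4b\|x-x'\|^2+2b\|v\|^2+\frac{\eta^2}{2b}\|x\|^2.$$
Apply Lemma 3(b) to the last two terms. Strong convexity gives $g(x)+\frac{\eta^2}{2b}\|x\|^2\le\langle x,h\rangle$. Hence
$$\Psi\le4\mathcal N+4b\big(Q+\mathbb E\|z'-\bar z\|^2\big).$$
Lemma 3(d) and (20) give (23).

**Step 4.** Let $\Phi=\Psi+bQ/(4S)$. Young's inequality gives
$$S\sqrt{(Q+\mathcal G+\mathcal R)\mathcal R}\le\frac{Q+\mathcal G+\mathcal R}{8S^2D}+2S^4D\mathcal R.$$
Together with (21) and (22), this yields
$$\Phi^+\le\Phi-\frac b2\mathcal G-\frac{bQ}{8S^2D}-\frac14\big([\|p\|^2]+\eta\mathcal N\big)+3S^4Db\,\mathcal R.$$
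Choose $c_2$ so that $\Gamma\ge32S^4D$. Since $\eta=\Gamma b^2$ and $\Gamma b\le1$,
$$4S^4Db\,\mathcal R\le\tfrac18\Gamma b\,\mathcal R\le\tfrac18\big([\|p\|^2]+\eta\mathcal N\big).$$
Using $\eta\le1/\Gamma$ and then (23), we obtain
$$\Phi^+\le\Phi-\frac\eta8\big(\mathcal N+b(Q+\mathcal G+\mathcal R)\big)\le\Big(1-\frac\eta{16S}\Big)\Phi.$$

Apply this to consecutive windows from time $H\bmod10\bar\tau$ to time $H$. For fixed $f$ and $z(0)$, the first $10\bar\tau$ iterates can take only finitely many values. The initial $\Phi$ is therefore bounded independently of $H$ and of the delays. At time $H$ we have $\Phi\ge\mathbb E\psi(z(H))$, and $\psi$ is positive definite. Thus
$$\mathbb E\|z(H)-z^\star\|^2\le A_0\Big(1-\frac\eta{16S}\Big)^{\lfloor H/(10\bar\tau)\rfloor},$$
where $A_0$ does not depend on $H$ or on the delays. Averaging over the delays gives
$$K(\mathcal M)\le\frac{160\,S\bar\tau}{\eta}=160\,S\bar\tau\,(81\kappa^2\Gamma)^{1/3}.$$
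This is at most $\theta^{c_3}\bar\tau\kappa^{2/3}D^{1/3}$ for an absolute $c_3$. ∎

## C Proof of Theorem 3

Use the objective (5) with $m=2$, and let $r=1-\rho>80/\kappa$. By (6), an update that reads $\hat z$ maps $z$ to
$$z+\tfrac12(I+\varepsilon\mathsf S)(\mathrm T\hat z-z),$$
where $\varepsilon$ is a uniform random sign. In the mean, an update with zero delay acts on mode $\lambda$ by $N_\lambda=(I+M_\lambda)/2$.

The workers take turns. In turn $j\ge0$, one worker returns its pending result. It then completes $t_j$ further updates while the other worker remains busy. Let $Y_j$ be the iterate at the start of turn $j$, and let $\varepsilon_j$ be the sign of the first update of that turn. For $j\ge1$, this update reads $Y_{j-1}$ and has delay $t_{j-1}+1$. All other delays are zero.

For fixed turn lengths, put $a_j=\mathbb E[\varepsilon_0\cdots\varepsilon_{j-1}Y_j]$. Then
$$a_1=\tfrac12\Big(\frac{I+\mathrm T}2\Big)^{t_0}\mathsf S(\mathrm T-I)Y_0,\qquad a_{j+1}=-\tfrac12\Big(\frac{I+\mathrm T}2\Big)^{t_j}\mathsf S\,a_j\quad(j\ge1).$$
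The second identity holds because $Y_{j-1}$ does not depend on $\varepsilon_{j-1}$.

Start in mode $L$ and put $v=(M_L-I)z_L(0)$. Since $\rho<1$, the vector $v$ can be chosen freely. In mode $L$,
$$a_{2k}=(-\tfrac14)^k\,N_L^{t_{2k-1}}N_\mu^{t_{2k-2}}\cdots N_L^{t_1}N_\mu^{t_0}\,v.\tag{25}$$

Consider the matrix
$$A=\frac14\cdot\frac{(2+r)I-2N_L}{4+r}\cdot\frac r{2+r}\sum_{t\ge0}\Big(\frac2{2+r}\Big)^tN_\mu^t.$$
It is a linear combination of the matrices $\frac14N_L^sN_\mu^t$, with $s\in\{0,1\}$, whose coefficients have absolute sum one. Summing the series gives
$$A=\frac r{4(4+r)}\big((1+r)I-M_L\big)\big((1+r)I-M_\mu\big)^{-1}.$$
Thus $B$ is an eigenvector of $A$. By Lemma 1, its eigenvalue is
$$\frac{rF(1+r)}{4(4+r)}\ge\frac{r\kappa}{80}>1.$$

Truncate the series far enough that the spectral radius still exceeds one, and rescale the coefficients to have absolute sum one. Call the resulting matrix $A'$. Draw the pairs $(t_{2j+1},t_{2j})$ independently of each other and of the blocks, with the absolute coefficients as probabilities. The delays are then bounded.

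Expanding $(A')^k$ and using (25) gives
$$\mathbb E\|Y_{2k}\|\ge\mathbb E\|a_{2k}\|\ge\|(A')^kv\|.$$
For a suitable real $v$, the right side grows exponentially. Since the turns have bounded length, $Y_{2k}$ is one of the first $O(k)$ iterates. The sum of their second moments therefore grows exponentially, which proves the claim. ∎
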